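# On the worst-case ratios between preemptive and time-indexed lower bounds for weighted flow time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for total weighted completion time with release dates are commonly obtained either by allowing jobs to be interrupted or by solving a nonpreemptive time-indexed linear program. Uma, Wein and Williamson showed that neither approach dominates the other. We determine how far apart the two can be once the constant $\sum_j w_jr_j$ is removed, that is, when they are measured in weighted flow time.

For $n$ jobs with arbitrary weights on one machine, the preemptive optimum exceeds the time-indexed bound by a worst-case factor of $\Theta(n^{1/3})$. The time-indexed bound exceeds the preemptive optimum by a worst-case factor of $\Theta(n^{2/3})$. Both statements remain true if the smaller bound is replaced by the simplest job-splitting bound. In particular, the standard linear program for preemptive weighted flow time has integrality gap $\Theta(n^{1/3})$. On $m$ identical machines, $2\le m\le n$, the preemptive optimum and the time-indexed bound exceed the fast-single-machine bound by worst-case factors of $\Theta((n/m)^{1/2})$ and $\Theta((n/m)^{2/3})$, respectively.

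*Keywords:* Job splitting; Time-indexed relaxations; Weighted flow time; Scheduling

## 1. Introduction

The designer of a branch-and-bound algorithm must decide how much effort to spend on each lower bound. For scheduling with release dates there are two established choices. One may split jobs into pieces and schedule the pieces greedily, which is very fast. Or one may solve a time-indexed linear program (LP) of pseudopolynomial size. Each choice is sometimes the stronger one. In this paper we ask how much can be lost by making the wrong choice.

We consider $1|r_j|\sum w_jC_j$ and $P|r_j|\sum w_jC_j$. There are $n$ jobs and $m\le n$ identical machines, with $m=1$ in the first problem. Job $j$ has an integer processing time $p_j\ge1$, an integer release date $r_j\ge0$ and a weight $w_j\ge0$; not all weights are zero. Each job must be processed without interruption, and $C_j$ denotes its completion time.

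A comparison of bounds needs an origin. Postponing all release dates by the same amount adds the same constant to every bound and to the cost of every schedule. This changes no pruning decision, yet it drives every ratio between bounds to 1. We remove this dependence by subtracting $\sum_jw_jr_j$ throughout. All bounds then become bounds on the *weighted flow time* $\sum_jw_j(C_j-r_j)$.

### 1.1. Discussion of previous related work

Dyer and Wolsey [8] studied two time-indexed relaxations: a preemptive one in variables $y_{jt}$ and a stronger nonpreemptive one in variables $x_{jt}$. Belouadah et al. [7] introduced two job-splitting bounds, BPP1 and BPP2. Uma et al. [17] proved that BPP1 equals the $y_{jt}$-bound. They also showed that the $x_{jt}$-bound is incomparable with BPP2 and with the preemptive optimum. In their two examples, the bounds differ by about 0.5% and 4% in weighted completion time.

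For weighted completion time, all of these bounds are within a constant factor of one another. The $y_{jt}$-bound is within 1.6853 of the nonpreemptive optimum [11] and within $4/3$ of the preemptive optimum [15]. For parallel machines, see [16] and, without release dates, the recent work [3]. Such guarantees give no bound on the ratios once $\sum_j w_jr_j$ is subtracted.

For flow time with unit weights, Kellerer et al. [13] showed that the nonpreemptive optimum exceeds the preemptive one by $\Theta(\sqrt n)$ in the worst case. Leonardi and Raz [14] treated parallel machines. Relaxations of $y_{jt}$-type are a standard tool for unit weights, where logarithmic gaps are known [5,10].

With general weights, natural LPs are known to have large gaps. Bansal and Pruhs [6] therefore add knapsack-cover inequalities, and Bansal et al. [4] strengthen the nonpreemptive LP and use a faster machine. The preemptive single-machine problem now has an approximation scheme [2]. We know of no earlier tight estimate, for weighted flow time, of the gap of the $y_{jt}$-relaxation or of either ratio between the $x_{jt}$-bound and the preemptive optimum.

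### 1.2. Discussion of results

Table 1 summarizes our results for one machine. The ratios involving BPP2 are given in Corollary 3.5, and those for parallel machines in Theorem 3.7.

**Table 1.** Worst-case ratio of row to column, in weighted flow time, over single-machine instances with $n$ jobs and arbitrary weights.

| | $y_{jt}$-bound (BPP1) | preemptive optimum | $x_{jt}$-bound |
|---|---|---|---|
| preemptive optimum | $\Theta(n^{1/3})$ | 1 | $\Theta(n^{1/3})$ |
| $x_{jt}$-bound | $\Theta(n^{2/3})$ | $\Theta(n^{2/3})$ | 1 |
| nonpreemptive optimum | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

Thus the $x_{jt}$-LP can fall as far below the preemptive optimum, up to a constant factor, as the $y_{jt}$-LP can. When it wins, however, it can win by the square of that factor. The last row is elementary and is included for comparison.

The upper bounds rest on two lemmas. The first gives each job a time window at least $R$ times as long as the job, while keeping a fraction $\eta$ of every time interval in reserve. Roughly, this costs a factor $R+n(\eta+1/R^2)$. A preemptive schedule needs no reserve, so we take $R\approx n^{1/3}$. The second lemma fits a fractional nonpreemptive schedule into the windows using a reserve of order $n/R^2+1/\sqrt R$, which leads to $R\approx n^{2/3}$.

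We borrow several devices. Deadline covering constraints, and rounding within size classes at a loss of one job per class, appear in [6]. The decomposition of an $x_{jt}$-solution into pseudo-schedules is from [1]. Ending a bad instance with a long stream of small jobs is standard [13,14].

We do not determine the best constants for the unshifted completion-time objective. For $m\ge2$, we also leave open the worst-case ratio of the preemptive optimum to the $x_{jt}$-bound.

## 2. Background

We write $F^{\rm opt}$ and $F^{\rm pmtn}$ for the minimum weighted flow time without and with preemption. On parallel machines, a preempted job may migrate but may not run on two machines at once.

### 2.1. LP-relaxations

Given a preemptive or fractional schedule, let $f_j(u)$ be the fraction of job $j$ that is unprocessed at time $r_j+u$. Put
$$a_j=\int_0^\infty f_j(u)\,du .$$
Then $r_j+a_j$ is the mean busy time of $j$. The $y_{jt}$-bound is
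$$F^y=\min\sum_j w_j\left(a_j+\frac{p_j}{2}\right), \tag{1}$$
where the minimum is over preemptive schedules on a single machine of speed $m$. For $m=1$, this is the value of the Dyer–Wolsey relaxation less $\sum_jw_jr_j$ [11]. For general $m$ we take (1) as the definition. Without release dates, it is the bound of Eastman et al. [9].

The $x_{jt}$-bound $F^x$ is the value of the following LP, where $x_{jt}$ is defined for $r_j+p_j\le t\le T$:
$$\text{minimize}\quad\sum_{j,t}w_j(t-r_j)x_{jt}$$
$$\text{subject to}\quad \sum_t x_{jt}=1\ \ \text{for all } j,\qquad \sum_j\sum_{s=t}^{t+p_j-1}x_{js}\le m\ \ \text{for all } t,\qquad x\ge0 .$$
The horizon $T$ may be any integer with $T\ge\max_jr_j+\sum_jp_j$. Our results hold for every such choice.

We view $x_{jt}$ as a *copy* of job $j$ that occupies $[t-p_j,t]$ at rate $x_{jt}$. The objective then equals $\sum_jw_j(a_j+p_j/2)$, which is at least
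$$\int_0^\infty\sum_{j:\,r_j\le t}\frac{w_j}{p_j}\,(\text{work of $j$ remaining at time } t)\,dt. \tag{2}$$

A *track*, or pseudo-schedule, is a set of nonoverlapping copies with integer start times. It may repeat some jobs and omit others. Any family of tracks with nonnegative *widths* summing to $m$ satisfies the capacity constraints, if each copy runs at a rate equal to the width of its track.

### 2.2. Combinatorial relaxations

On one machine, BPP1 and BPP2 run an available job of largest ratio $w_j/p_j$, and split it when a job of larger ratio arrives. BPP1 divides the weight of a job among its pieces in proportion to their lengths. BPP2, as described in [17], moves as much weight as possible to later pieces, subject to the running piece having the best ratio among those available. Each bound is the cost of the resulting schedule of pieces plus a nonnegative correction for the splits. It is known [7,8,17] that
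$$F^y=F^{BPP1}\le F^{BPP2}\le F^{\rm pmtn}\le F^{\rm opt},\qquad F^y\le F^x\le F^{\rm opt}. \tag{3}$$
The inequalities not involving BPP1 and BPP2 hold for every $m$.

We use two results of Horn [12]. Suppose each job must be processed preemptively within a window $W_j$.

- On one machine, this is possible if and only if $\sum_{W_j\subseteq I}p_j\le|I|$ for every interval $I$.
- On $m$ machines, his maximum-flow formulation shows that it is possible if and only if, for every finite union $Q$ of intervals,
$$\sum_j\max\{0,\;p_j-|W_j\setminus Q|\}\le m|Q|. \tag{4}$$

We also use the following *covering fact*. If $U$ is the union of finitely many closed intervals, then a minimal subfamily with union $U$ covers no point more than twice. Its total length is therefore at most $2|U|$.

## 3. Worst-case comparison of the lower bounds

Our examples are given for special values of $n$. Other values are reached by adding unit jobs of weight zero with late, distinct release dates, which affects none of the estimates.

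### 3.1. One machine

We begin with the direction in which the preemptive bound is the larger one.

**Theorem 3.1.** *Over single-machine instances with $n$ jobs, the suprema of $F^{\rm pmtn}/F^x$ and of $F^{\rm pmtn}/F^y$ are both $\Theta(n^{1/3})$.*

The proof uses a lemma that converts mean busy times into deadlines. We state it in enough generality for the later theorems.

**Lemma 3.2.** *Let $\sigma$ be a preemptive schedule, on one machine of unit speed, of $n$ jobs with real processing times $q_j>0$, and let $a_j$ be as in Section 2.1. Let $A\ge1$, $B\ge5$ and $\eta\ge0$ satisfy*
$$\xi:=\eta+\frac{16}{AB}\le\frac1{16}.$$
*Then there are numbers $D_j\ge Aq_j$ such that the windows $W_j=[r_j,r_j+D_j]$ satisfy*
$$\sum_{W_j\subseteq I}q_j\le(1-\eta)|I|\quad\text{for every interval } I, \tag{5}$$
*and*
$$\sum_jw_jD_j\le\sum_jw_j\Big(4Ba_j+\big(A+1024\,\xi n+32\log_2n+128\big)q_j\Big). \tag{6}$$

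**Proof.** A *scale* is a number $2^i$ with $i\in\mathbb Z$. The *class* of job $j$ is the scale $\pi$ with $\pi/2<q_j\le\pi$. We issue random *requests* for each job, and let $D_j$ be the largest of $Aq_j$ and the requests for $j$. We show that (5) always holds and that (6) holds in expectation.

*Requests of the first kind.* Fix a scale $\Lambda$. Every job with $Bf_j(\Lambda)\ge1$ requests $2\Lambda$.

For each class, list the remaining jobs in order of release date. Represent them by consecutive half-open intervals of lengths $Bf_j(\Lambda)$, and place a uniformly shifted copy of $\mathbb Z$ on the line. A job whose interval contains a point of this grid is *selected*, and it also requests $2\Lambda$. Each interval contains at most one grid point. Hence any set $G$ of consecutive jobs in the list contains more than $B\sum_{j\in G}f_j(\Lambda)-1$ selected jobs.

Job $j$ makes the request at scale $\Lambda$ with probability at most $Bf_j(\Lambda)$. Since $f_j$ is nonincreasing, $\sum_\Lambda\Lambda f_j(\Lambda)\le2a_j$. These requests therefore have expected sum at most $4Ba_j$.

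*Requests of the second kind.* Fix a scale $\Lambda$ and a *cell* $[i\Lambda,(i+1)\Lambda]$, $i\in\mathbb Z$. Call job $j$ *large* if $q_j\ge\Lambda/(2n)$. The other jobs have total length less than $\Lambda/2$. So for at least $\Lambda/2$ time units of the cell, $\sigma$ is idle or runs a large job.

Arrange this time around a circle, with one arc for the idle time and one arc for each large job that runs in the cell. Choose a uniformly random arc of length $8\xi\Lambda\le\Lambda/2$, and call the jobs whose arcs it meets *hit*. A hit job requests $4\Lambda$, provided that $r_j>(i-3)\Lambda$.

A job is hit in a given cell with probability at most $2(8\xi\Lambda+q_j)/\Lambda$. It can make a request only if $r_j/\Lambda-1<i<r_j/\Lambda+3$, which allows at most four cells. Its requests of this kind at scale $\Lambda$ thus have expected sum at most $256\xi\Lambda+32q_j$.

Only scales with $q_j/4<\Lambda\le2nq_j$ can raise $D_j$ in this way. There are at most $\log_2n+4$ of them, and their sum is at most $4nq_j$. Adding the contributions gives (6) in expectation.

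*Verification of* (5). Fix $I=[s,t]$ and let $Z=\{j:W_j\subseteq I\}$; we may assume $Z\ne\emptyset$. Let $U$ be the amount of time in $I$ during which $\sigma$ runs no job of $Z$. Let $V$ be the work of $Z$ that $\sigma$ has not done by time $t$. Then
$$\sum_{j\in Z}q_j=|I|-U+V. \tag{7}$$

We first bound $V$. For a scale $\Lambda$ and a class $\pi$, let the *group* $G(\Lambda,\pi)$ consist of the jobs of class $\pi$ with
$$r_j\ge s,\qquad\Lambda\le t-r_j<2\Lambda,\qquad Bf_j(\Lambda)<1.$$
The groups are disjoint, and each is consecutive in its list. A job with $t-r_j<2\Lambda$ that requested $2\Lambda$ is not in $Z$. Hence every job of $Z$ lies in a group, and no job of a group that was selected at the group's scale lies in $Z$.

Suppose that a group has $h$ such selected jobs. Its work remaining at time $t$ is at most
$$\pi\sum_{j\in G(\Lambda,\pi)} f_j(\Lambda)<\frac{\pi(h+1)}B .$$
Each of the $h$ jobs runs within $I$ for at least $(1-1/B)\pi/2\ge2\pi/B$ time units, all of which count towards $U$. So the contribution of the group to $V$ is at most half its contribution to $U$, plus $\pi/B$.

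If the group contains a job $j\in Z$, then $\Lambda\le|I|$ and $A\pi/2<D_j\le t-r_j<2\Lambda$. Summing $\pi/B$ over the classes $\pi<4\Lambda/A$ and the scales $\Lambda\le|I|$, we obtain
$$V\le\frac U2+\frac{16|I|}{AB}. \tag{8}$$

Next we bound $U$. Choose the scale $\Lambda$ with $2\Lambda\le|I|<4\Lambda$. Then $I$ contains a cell $[i\Lambda,(i+1)\Lambda]$, and $s>(i-3)\Lambda$. A job hit in this cell either is released before $s$ or has $D_j\ge4\Lambda>|I|$, so it is not in $Z$. The whole random arc therefore counts towards $U$, and $U\ge8\xi\Lambda\ge2\xi|I|$.

Combining this with (7) and (8) gives
$$\sum_{j\in Z}q_j\le\left(1-\xi+\frac{16}{AB}\right)|I|=(1-\eta)|I|.\qquad\square$$

**Proof of Theorem 3.1.** By (3), it suffices to bound $F^{\rm pmtn}/F^y$ from above and $F^{\rm pmtn}/F^x$ from below.

Apply Lemma 3.2 to a schedule attaining (1), with $q_j=p_j$, $\eta=0$ and $A=B=16n^{1/3}$. Then $\xi=n^{-2/3}/16$. By (5) and Horn's condition, the jobs can be scheduled preemptively within their windows. By (6),
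$$F^{\rm pmtn}\le\sum_jw_jD_j=O(n^{1/3})\,F^y .$$

For the lower bound, take the instance in Table 2.

**Table 2.** An instance with $n=k^3+2$ jobs, $k\ge2$, on which $F^{\rm pmtn}\ge k^4$ and $F^x\le6k^3$.

| Jobs | Number | $r_j$ | $p_j$ | $w_j$ |
|---|---|---|---|---|
| job 1 | 1 | 0 | $k^2$ | $k$ |
| job 2 | 1 | 0 | $k$ | $2k$ |
| unit jobs | $k^3$ | $k^2,k^2+1,\dots,k^2+k^3-1$ | 1 | 2 |

Consider any preemptive schedule and any time $t\in[k^2,k^2+k^3)$. If jobs 1 and 2 are both complete, then at most $t-k^2-k$ time units have been spent on unit jobs, so at least $k$ released unit jobs are unfinished. In every case, the released unfinished jobs have total weight at least $k$. Hence $F^{\rm pmtn}\ge k^4$.

For the $x_{jt}$-LP we use two tracks, both of which run each unit job at its release date. The first has width $1-1/k$ and runs job 1 in $[0,k^2]$. The second has width $1/k$. It runs $k$ copies of job 2 in $[0,k^2]$, and runs job 1 after the last unit job.

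This solution is feasible and ends at $2k^2+k^3\le T$. Its cost is
$$(2k^3+k^2)+(k^3+k^2)+2k^3\le6k^3 .$$
Thus $F^{\rm pmtn}/F^x\ge k/6=\Omega(n^{1/3})$. $\square$

We now turn to the opposite direction.

**Theorem 3.3.** *Over single-machine instances with $n$ jobs, the suprema of $F^x/F^{\rm pmtn}$ and of $F^x/F^y$ are both $\Theta(n^{2/3})$.*

Here we must pack uninterrupted copies into given windows. Space is lost next to each stretch of a track that is already in use. The main point of the next lemma is that the number of such stretches, summed over the tracks by width, can be kept to $2n/R$. We allow $m$ machines, since this requires no extra work.

**Lemma 3.4.** *Let $R\ge4$ and $\eta\ge4/\sqrt R+2n/(mR^2)$. Suppose that each of $n$ jobs has a window $W_j$ with integer endpoints and $|W_j|\ge Rp_j$, and that*
$$\sum_{W_j\subseteq I}p_j\le(1-\eta)m|I|\quad\text{for every interval } I. \tag{9}$$
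*Then the assignment and capacity constraints of the $x_{jt}$-LP can be satisfied using only copies that lie in their jobs' windows.*

**Proof.** Consider families of tracks of total width $m$ that use only such copies. The *volume* of job $j$ is $p_j$ times the total width of its copies. It suffices to find a family in which every job $j$ has volume at least $p_j$, since any excess can be discarded.

The achievable volume vectors form a polytope. If none of its points dominates $p$, then there is a vector $v\ge0$ such that $v\cdot z<v\cdot p$ for every achievable $z$. Number the jobs so that $v_1\ge\dots\ge v_n$. We construct a family in $n$ steps, where step $j$ adds total volume exactly $p_j$, using only jobs $1,\dots,j$. Its volume vector satisfies $v\cdot z\ge v\cdot p$, a contradiction.

Let $K_j$ be the connected component of $W_1\cup\dots\cup W_j$ that contains $W_j$. For $i<j$, the interval $K_i$ is either contained in $K_j$ or disjoint from it. Each track carries a set of disjoint *blocks*. Every block is one of the intervals $K_i$, and all copies on the track lie inside its blocks. We start with a single empty track of width $m$.

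*Filling a track.* At step $j$, write $K=K_j$. A track is *eligible* if the part of $K$ outside its blocks has length at least $|K|/\sqrt R$. Suppose that it has $b$ blocks in $K$. We *fill* it as follows.

Take a minimal cover of $K$ by windows of jobs $1,\dots,j$. Cut $K$ at integer points into segments, one inside each window of the cover. Removing the $b$ blocks increases the number of pieces by at most $b$. Pack each piece from its left end with copies of the job to which its segment belongs. Finally, replace the $b$ blocks by the single block $K$.

A piece packed with job $i$ has less than $p_i\le|W_i|/R\le|K|/R$ unused time. By the covering fact, the filling leaves at most
$$(b+2)|K|/R \tag{10}$$
unused time outside the old blocks. We call the filling an *opening* if $b=0$.

*Step $j$.* Fill the eligible tracks one at a time, and stop when the added volume reaches $p_j$. To reach it exactly, divide the last track into two identical tracks of suitable widths and fill only one of them.

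An opening adds volume at least $(1-2/R)|K|\ge Rp_j/2$ per unit of width. So the tracks opened in one step have total width at most $2/R$. If $L$ denotes the number of openings in the history of a track, we have at all times
$$\sum_{\text{tracks}}\text{width}\cdot L\le\frac{2n}R. \tag{11}$$

*The step reaches $p_j$.* Suppose that all eligible tracks have been filled and less than $p_j$ has been added. Every track then has less than $|K|/\sqrt R$ of $K$ outside its blocks.

Fix a track, and consider all of its fillings on intervals $K'\subseteq K$. Each brought at least $|K'|/\sqrt R$ new time into blocks, so $\sum|K'|\le\sqrt R\,|K|$. An opening adds one block, and any other filling reduces the number of blocks by $b-1$. Hence $\sum\max\{0,b-1\}\le L$.

Now $b+2\le3+\max\{0,b-1\}$. By (10), the unused time inside the blocks of this track in $K$ is therefore at most $(3/\sqrt R+L/R)|K|$. Summing over the tracks and using (11), we find that the volume placed in $K$ is at least
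$$\left(m-\frac{4m}{\sqrt R}-\frac{2n}{R^2}\right)|K|\ge(1-\eta)m|K| .$$

On the other hand, step $i\le j$ adds volume in $K$ only if $W_i\subseteq K$, and step $j$ added less than $p_j$. The volume in $K$ is thus less than $\sum_{W_i\subseteq K}p_i$. This contradicts (9). $\square$

**Proof of Theorem 3.3.** By (3), it suffices to bound $F^x/F^y$ from above and $F^x/F^{\rm pmtn}$ from below.

*Upper bound.* We prove, for every $m\le n$ and with $N=n/m$, that
$$F^x=O(N^{2/3})\,F^y. \tag{12}$$
Regard a schedule attaining (1) as a unit-speed schedule with processing times $q_j=p_j/m$. Apply Lemma 3.2 with
$$R=2^{14}N^{2/3},\qquad A=mR,\qquad B=R,\qquad\eta=\frac4{\sqrt R}+\frac{2N}{R^2}.$$
Then $\xi\le N^{-1/3}/16$. Since $(\log_2n)/m\le\log_2N+1$, inequality (6) gives $\sum_jw_jD_j=O(N^{2/3})F^y$. Moreover, $D_j\ge Rp_j$, and (5) becomes (9). Rounding each $D_j$ up to an integer preserves all three properties.

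It remains to respect the horizon $T$. Let $\tau=\max_jr_j$. Place the jobs with $r_j+D_j\le\tau$ by Lemma 3.4. List-schedule the other jobs nonpreemptively from time $\tau$, in order of nondecreasing $D_j$. They finish by $\tau+\sum_jp_j\le T$.

If $j$ is a listed job, then all jobs ahead of it in the list have windows inside $[\tau-D_j,\tau+D_j]$. By (9), their total length is at most $2mD_j$. So $j$ completes by $\tau+2D_j+p_j\le r_j+4D_j$. Hence $F^x\le4\sum_jw_jD_j$, which proves (12).

*Lower bound.* Let $E=4k^3$. Define the *zones*
$$Z_i=[(2i+1)k^2,\,(2i+2)k^2),\qquad i=0,\dots,2k-1,$$
and take the instance in Table 3.

**Table 3.** An instance with $n=3k^3+k$ jobs on which $F^{\rm pmtn}\le9k^5$ and $F^x\ge k^7/16$.

| Jobs | Number | $r_j$ | $p_j$ | $w_j$ |
|---|---|---|---|---|
| short | $2k^3$ | every integer time in a zone | 1 | $k^2$ |
| long | $k$ | $4ik^2$ for $0\le i<k$ | $2k^2$ | $2k^2$ |
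| medium | $k^3$ | $E+ik$ for $0\le i<k^3$ | $k$ | $k$ |

A preemptive schedule can run every short and medium job at its release date. Each long job then runs in the first two gaps between zones from its release date on, and has flow time $3k^2$. Thus $F^{\rm pmtn}\le2k^5+6k^5+k^5=9k^5$.

Now take any feasible solution of the $x_{jt}$-LP. Let $V$ be the work it does on long jobs in $[0,E]$, out of a total of $2k^3$.

Suppose first that $V\le k^3$. At any time $t\in[E,E+k^4]$, at least $t-E$ medium work has been released, and at most $t-E$ work has been done since $E$. So at least $k^3$ released long or medium work remains. These jobs have $w_j/p_j=1$, so by (2) the cost is at least $k^7$.

Suppose next that $V>k^3$. A long copy has length $2k^2$, which is the period of the zones, and the last zone ends at $E$. Hence at least half of the part of any long copy in $[0,E]$ lies in zones. If $\lambda_i$ is the long work done in $Z_i$, then $\sum_i\lambda_i\ge k^3/2$.

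The short jobs released in $Z_i$ have total length $|Z_i|$, so at least $\lambda_i$ of their work remains when $Z_i$ ends. This amount decreases at rate at most 1, and so contributes at least $k^2\lambda_i^2/2$ to (2). By the Cauchy–Schwarz inequality, the cost is at least
$$\frac{k^2}2\cdot\frac{(k^3/2)^2}{2k}=\frac{k^7}{16}.$$

In both cases $F^x/F^{\rm pmtn}\ge k^2/144=\Omega(n^{2/3})$. $\square$

The same exponents govern the stronger job-splitting bound.

**Corollary 3.5.** *With BPP2 as described in Section 2.2, the suprema of $F^{BPP2}/F^x$ and of $F^{BPP2}/F^{BPP1}$ over single-machine instances with $n$ jobs are $\Theta(n^{1/3})$. The supremum of $F^x/F^{BPP2}$ is $\Theta(n^{2/3})$.*

**Proof.** The last statement and both upper bounds follow from (3) and the two theorems.

On the instance of Table 2, job 2 runs first. Job 1 follows, and is split at time $k^2$ with $k$ units left. No job is waiting while its first piece runs. Its second piece has ratio only $1<2$ even if it receives the entire weight $k$, so BPP2 gives it the entire weight. This piece runs after all the unit jobs. Hence $F^{BPP2}\ge k^4$, while $F^{BPP1}\le F^x\le6k^3$. $\square$

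For comparison, we record the distance of these bounds from the nonpreemptive optimum.

**Proposition 3.6.** *Over single-machine instances with $n$ jobs, the suprema of $F^{\rm opt}/F^y$, $F^{\rm opt}/F^{\rm pmtn}$ and $F^{\rm opt}/F^x$ are all $\Theta(n)$.*

**Proof.** Insert the jobs in order of nondecreasing $p_j$, each at its earliest feasible time. Every job already placed forbids start times of measure at most $2p_j$, so $j$ starts by $r_j+2np_j$. On one machine $a_j\ge p_j/2$. Hence $F^{\rm opt}\le(2n+1)\sum_jw_jp_j\le(2n+1)F^y$.

For $n\ge3$, take one job of length $2n^2$ and weight 1 released at time 0. Add unit jobs of weight $n$ released at $n^2,2n^2,\dots,(n-1)n^2$. Either the long job starts at time $(n-1)n^2$ or later, or some unit job waits at least $n^2$. So $F^{\rm opt}\ge n^3$.

Running the unit jobs at their release dates shows that $F^{\rm pmtn}\le3n^2$. For the LP, take two tracks of width $1/2$. One runs the long job twice from time 0, and the other runs each unit job twice from its release date. This gives $F^x\le5n^2$. $\square$

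### 3.2. Parallel identical machines

On parallel machines, the bound (1) lets a job use several machines at once. This does not change the exponent for the $x_{jt}$-bound. It does raise the exponent for the preemptive optimum from $1/3$ to $1/2$, already on two machines.

**Theorem 3.7.** *Over instances with $n$ jobs and $m$ machines, $2\le m\le n$, the following hold with constants independent of $m$.*

1. *The suprema of $F^x/F^{\rm pmtn}$ and of $F^x/F^y$ are $\Theta((n/m)^{2/3})$.*
2. *The supremum of $F^{\rm pmtn}/F^y$ is $\Theta((n/m)^{1/2})$.*

**Proof.** Put $N=n/m$. The lower bounds are trivial when $N$ is bounded, since all the bounds coincide on unit jobs with distinct release dates.

*Part 1.* The upper bound is (12). For the lower bound, take $m$ replicas of the instance in Table 3. Running one replica on each machine gives $F^{\rm pmtn}\le9mk^5$. Averaging any LP solution over the replicas gives a single-machine solution with $1/m$ times the cost. Our estimate for Table 3 did not use the horizon, so $F^x\ge mk^7/16$.

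*Part 2, upper bound.* Apply Lemma 3.2 to a schedule attaining (1), with
$$q_j=p_j/m,\qquad R=64\sqrt N,\qquad A=mR,\qquad B=R,\qquad\eta=2/R .$$
Then $\xi\le N^{-1/2}/16$. We obtain windows that satisfy $|W_j|\ge Rp_j$ and (9), with $\sum_jw_jD_j=O(\sqrt N)F^y$. It remains to verify (4).

Given $Q$, let $Z=\{j:|W_j\setminus Q|<p_j\}$, and let $U$ be the union of the windows of the jobs in $Z$. Each of these windows has at most a $1/R$ fraction of its length outside $Q$. The covering fact gives $|U\setminus Q|\le2|U|/R$, so $|Q|\ge(1-\eta)|U|$. Applying (9) to each component of $U$, we get
$$\sum_{j\in Z}p_j\le(1-\eta)m|U|\le m|Q| .$$
This implies (4).

*Part 2, lower bound.* Release $h=\lfloor m/2\rfloor$ jobs with $p_j=w_j=2k$ at time 0. At each of the times $k,k+1,\dots,k+k^2-1$, release $m$ jobs with $p_j=w_j=1$. Thus $n=mk^2+h$.

A machine of speed $m$ finishes the long jobs by time $k$, and each batch of unit jobs within one time unit of its release. Hence $F^y\le4hk^2+mk^2\le3mk^2$.

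On $m$ machines, each long job has at least $k$ work left at time $k$. During $[k,k+k^2]$, work arrives at least as fast as it can be processed, so at least $hk$ released work remains throughout. All jobs have $w_j/p_j=1$, and therefore $F^{\rm pmtn}\ge hk^3\ge mk^3/3$. The ratio is at least $k/9=\Omega(\sqrt N)$. $\square$
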